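# Weisfeiler–Leman Test on Strongly Regular Graphs: Rings of Size Four Identify Almost All Graphs of Fixed Smallest Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly regular graphs are a standard benchmark for expressive graph neural networks. Networks that use small cliques or rings separate them well in experiments, although no fixed pattern size succeeds in the worst case. Whether the observed success persists on typical large instances has been open. We settle this question for strongly regular graphs with any fixed smallest eigenvalue $-m$, $m\ge3$, a class that includes Latin square graphs and block graphs of Steiner systems. On all but an $e^{-\Omega(N)}$ fraction of the nontrivial $N$-vertex graphs in this class, color refinement with 4-clique counts on the edges gives every vertex a unique color within $O(\log\log N)$ rounds. It therefore distinguishes each such graph from every non-isomorphic graph. The guarantee extends to substructure, simplicial and cellular networks with patterns on four vertices, whereas triangles fail on every pair with equal parameters. The proof combines a local limit theorem for random designs with a compression argument, which shows that the information in the colors doubles every constant number of rounds.

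## I. Introduction

Message-passing graph neural networks are limited by color refinement, the one-dimensional Weisfeiler–Leman (WL) test [1], [2]. A common remedy is to supply small substructures, either as counts [3] or as cells of a simplicial, cellular or combinatorial complex [4]–[6].

These models are routinely evaluated on strongly regular graphs (SRGs), because even the two-dimensional folklore test (2-FWL) cannot separate two SRGs with equal parameters. Small cliques and rings separate most benchmark pairs [3]–[6]. However, those graphs have at most 40 vertices, and the supporting theory consists of individual examples, such as the rook and Shrikhande graphs.

Recent work rules out a worst-case explanation. The WL dimension of SRGs is unbounded [7], already for Latin square graphs [8]. Average-case theorems for random graphs [9] and random regular graphs [10] do not apply, since SRGs have negligible probability in those models. This leaves the following question: *do patterns of constant size identify a typical large SRG, and if so, how large must they be?*

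We answer it for every fixed smallest eigenvalue. Our contributions are as follows.

- **Identification.** Color refinement with 4-clique counts identifies all but an exponentially small fraction of these graphs in $O(\log\log N)$ rounds (Theorem 13 and Corollary 14).
- **Sharp pattern size.** Cliques or rings on four vertices suffice for the architectures above, and triangles do not. The typical folklore WL dimension is exactly three (Corollary 15).
- **Proof method.** We show that a design on which refinement progresses slowly has a short description, and that few designs have one.

## II. Related Work

This section reviews the closest identification results and the tools from design theory that we use.

### A. Identification of Regular Structures

Color refinement identifies almost all graphs [9]. On random regular graphs of growing degree, it succeeds from any nontrivial initial coloring [10]. That statement is false for Latin square graphs, where marking the cells of one row already gives a stable coloring.

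Cai, Guo, Gavrilyuk and Ponomarenko [11] exhibit a large special family of SRGs with WL dimension at most four. Gill, Mammoliti and Wanless [12] canonically label Latin squares in average-case polynomial time, by branching over choices of labeled elements. Neither result bounds the power of message passing with fixed patterns. Our theorem requires no individualized vertices and covers both Steiner systems and transversal designs of every fixed block size.

### B. Random Designs

Neumaier [13] reduces SRGs of fixed smallest eigenvalue to designs, and these were counted by Keevash and Luria [14], [15]. Kwan [16] introduced the comparison of uniform designs with the random greedy process, of which Lemma 7 is a relative-entropy version. The acceptance calculation in Lemma 9 is Spencer's [17]. The number of $2\times2$ subsquares in a random Latin square was determined in [18]. We need the way such configurations link together, and we derive it below.

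## III. Preliminaries

We first define the designs and then the refinement. Throughout, $m\ge3$ is fixed, $k=\binom m2$, and logarithms are natural. "Whp" means with probability tending to one.

### A. Designs and Block Graphs

**Definition 1 (Design).** In the *Steiner type* there are $n$ points, and every pair is admissible. In the *transversal type* there are $m$ groups of $n$ points, and a pair is admissible if it meets two groups. A *candidate* is an $m$-set all of whose pairs are admissible. A *packing* is a set of candidates, called *blocks*, no two of which share a pair. A *design* is a packing that covers all admissible pairs. Its *block graph* $X$ joins two blocks when they intersect.

| Symbol | Meaning | Steiner | Transversal |
|---|---|---|---|
| $N$ | blocks in a design | $\binom n2/k$ | $n^2$ |
| $r$ | blocks through a point | $(n-1)/(m-1)$ | $n$ |
| $D$ | candidates through an admissible pair | $\binom{n-2}{m-2}$ | $n^{m-2}$ |

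There are $ND$ candidates. Transversal designs with $m=3$ are Latin squares. Fix a type, let $\Omega_n$ be its set of designs, and let $n\to\infty$ through orders for which $N$ and $r$ are integers. We use two published results.

- **Classification [13].** Apart from finitely many exceptions, an SRG with smallest eigenvalue $-m$ is complete multipartite or the block graph of a design of one of these types. Conversely, for large $n$ these block graphs are SRGs with smallest eigenvalue $-m$.
- **Enumeration.** By [14] for the Steiner type, and by the theorem of Luria and Keevash stated in [15, Theorem 1] for the transversal type,
$$\log|\Omega_n|=N(\log D-k+1+o(1)).\tag{1}$$

### B. Refinement with 4-Clique Counts

**Definition 2 (Refinement).** Let $\kappa(uv)$ be the number of 4-cliques containing the edge $uv$. Starting from a constant coloring $c_0$, set
$$c_{t+1}(v)=\mathrm{HASH}\big(c_t(v),\{\!\{(c_t(u),\kappa(uv)):u\text{ adjacent to }v\}\!\}\big),$$
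with $\mathrm{HASH}$ injective. Write $C_t(v)$ for the color class of $v$.

If $c_t$ is injective on $X$, then the histogram of $c_{t+1}$ lists all adjacencies of $X$. Every graph with that histogram is then isomorphic to $X$, and we say that $X$ is *identified*.

**Definition 3 (Quads).** A *triangle* consists of three candidates that pairwise meet in exactly one point, the three points being distinct. A *quad* consists of four such candidates, with six distinct intersection points. The quads of a packing form a 4-uniform hypergraph on its blocks. The *quad graph* $\Gamma$ joins two blocks that lie in a common quad.

Three counts will be needed.

- A block of a packing lies in $O(n)$ triangles, since a triangle is determined by its three corners.
- Any $j$ blocks of a packing contain $O(j^{3/2})$ triangles, since the corners form a triangle in a graph with $kj$ edges.
- A triangle is completed to a quad by $O(n^{m-3})$ candidates.

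## IV. Methods

We first show that the refinement sees the quad graph, and then determine the local structure of that graph. Next we prove that many color classes become small, and that this forces all of them to become singletons. Finally, we transfer the result to neural architectures.

Call $\Omega'\subseteq\Omega_n$ *large* if $|\Omega'|\ge e^{-o(N)}|\Omega_n|$, along some infinite sequence of orders. **From now on, $\mathcal D$ is uniform in an arbitrary large family.** This generality will give the exponential failure bound.

### A. What Four-Vertex Patterns Detect

**Lemma 4.** *(a) In a block graph, $\kappa(AB)$ equals a constant plus the number of quads containing $A$ and $B$.*

*(b) In an SRG with parameters $(N,d,\lambda,\nu)$, an edge $uv$ lies in exactly $(d-\lambda-1)(\nu-1)-\lambda(\lambda-1)+2\kappa(uv)$ induced 4-cycles.*

*Proof.* (a) Let $A\cap B=\{x\}$. The common neighbors of $A$ and $B$ are the $r-2$ other blocks through $x$ and the *crossing* blocks, which meet both $A\setminus\{x\}$ and $B\setminus\{x\}$. Put $g=m-1$ in the Steiner type and $g=m-2$ in the transversal type. Each point of $(A\cup B)\setminus\{x\}$ lies on $g$ crossing blocks. Each crossing block meets $g-1$ of the $r-2$ blocks through $x$.

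These numbers determine the number of intersecting pairs of common neighbors, except for pairs of crossing blocks that meet outside $A\cup B$. Those pairs correspond exactly to the quads.

(b) Let $W$ be the common neighborhood of $u$ and $v$. Let $W_u$ and $W_v$ be their remaining neighbors, excluding $u$ and $v$. Counting common neighbors of $u$ with vertices of $W_v$ gives
$$e(W_u,W_v)=(d-\lambda-1)(\nu-1)-e(W,W_v).$$
Counting common neighbors of $v$ with vertices of $W$ gives $e(W,W_v)=\lambda(\lambda-1)-2\kappa(uv)$. The required number is $e(W_u,W_v)$. ∎

By (a), $c_{t+1}(v)$ determines the multiset of $c_t$-colors of the $\Gamma$-neighbors of $v$.

### B. Incompressibility

A *decoder* is a fixed procedure that receives a packing and makes a sequence of choices. Each choice is from a finite set determined by the input and the earlier choices. The *cost* of a run is the sum of the logarithms of the sizes of these sets. Uniformly random choices produce a given run with probability $e^{-\text{cost}}$. Hence, on each input, at most $e^x$ runs have cost at most $x$.

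**Lemma 5.** *Fix a decoder. Whp there is no $Z\subseteq\mathcal D$ that it recovers from $\mathcal D\setminus Z$ at cost at most $|Z|\log D-(k+1)N$.*

*Proof.* For $j\le N$ there are at most $\binom{ND}{j}\le e^ND^j$ inputs with $j$ blocks. So at most $(N+1)D^Ne^{-kN}$ designs contain such a set $Z$. By (1), this is $o(|\Omega'|)$. ∎

**Lemma 6.** *For every $\gamma>0$ there is $\delta>0$ such that whp every set $S$ of at most $\delta N$ blocks has at most $\gamma N$ neighbors in $\Gamma$.*

*Proof.* Suppose that $S$ has more. For each neighbor $z$, fix a triangle that contains a block of $S$ and forms a quad with $z$. Mark each block independently with probability $1/2$. Let $Z$ consist of the marked neighbors whose triangle is entirely unmarked. Some marking gives $|Z|\ge\gamma N/16$.

Given $\mathcal D\setminus Z$, specify $S\setminus Z$ at cost at most $N$. Only $O(\delta ND)$ candidates complete a triangle of $\mathcal D\setminus Z$ that contains a block of $S$. Choosing $Z$ among them costs at most $|Z|(\log D+\log(\delta/\gamma)+O(1))$. For small $\delta$, this contradicts Lemma 5. ∎

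### C. The Local Limit of the Quad Hypergraph

The *greedy process* reads independent uniform candidates, called *samples*. It accepts each sample that shares no pair with an earlier accepted one. Let $\mathcal G$ be the final packing, and let $\mathcal G_T$ be the packing after $TN$ samples, for an integer $T$.

**Lemma 7.** *If $\mathcal G$ has a property with probability $1-e^{-\Omega(N)}$, then $\mathcal D$ has it whp.*

*Proof.* Order $\mathcal D$ uniformly at random. Let $A_i$ count the candidates that share no pair with its first $i$ blocks. The greedy process accepts exactly this list with probability $\prod_{i<N}A_i^{-1}$. The relative entropy of the ordered design with respect to the greedy list is therefore
$$\mathrm{KL}=\sum_{i<N}\mathbb E\log A_i-\log(N!\,|\Omega'|).$$

Only $O(ND/n)$ candidates have three points in one block. Every other candidate has its pairs in $k$ distinct blocks. Hence $\mathbb EA_i\le ND\big((1-i/N)^k+O(1/n)\big)$. By Jensen's inequality, the sum is at most $N\log(ND)-kN+o(N)$. With (1), this gives $\mathrm{KL}=o(N)$.

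For the failure event $E$, the entropy inequality now gives
$$\Pr(\mathcal D\in E)\le\frac{\mathrm{KL}+\log2}{\log(1/\Pr(\mathcal G\in E))}=o(1).\qquad∎$$

**Lemma 8.** *Fix $\beta>0$. Whp the following holds for all point sets $Y,Y'$. If at least $\beta ND$ candidates contain two points of $Y$ and a point of $Y'$, then some block of $\mathcal D$ does.*

*Proof.* Each accepted block excludes at most $kD$ candidates. So each of the first $\lfloor\beta N/(2k)\rfloor$ accepted blocks has the required form with conditional probability at least $\beta/2$. Take a union bound over the $e^{O(n)}$ pairs $(Y,Y')$ and apply Lemma 7. ∎

The *$\ell$-ball* of a vertex $v$ in a hypergraph consists of $v$ and all hyperedges containing a vertex at distance less than $\ell$ from $v$. The *$\ell$-profile* of a packing is the law of the rooted isomorphism type of this ball, in the quad hypergraph, at a uniform block. We use the following observation twice:

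> (∗) Among the vertices whose $2\ell$-ball has at most $K$ vertices, at most $K|S|$ lie within distance $\ell$ of a given set $S$.

Indeed, if one such vertex is within distance $\ell$ of $s\in S$, then its $2\ell$-ball contains every vertex within distance $\ell$ of $s$.

Let $\mathcal T(\mu)$ be the rooted hypertree in which every vertex independently has $\mathrm{Poisson}(\mu)$ child hyperedges, each with three new vertices. Define $\mu$ so that a candidate lies in $(\mu+o(1))D^3$ quads of candidates.

In the Steiner type, direct counting gives $\mu=\binom m3(m-2)^3$. In the transversal type, $\mu$ is $\binom m3$ times the number of valid assignments of groups to the three remaining intersection points. One valid assignment gives opposite points of the quad the same group. Thus $\mu\ge1$ in both types.

**Lemma 9.** *Fix $T$ and put $\rho=1-(1+(k-1)T)^{-1/(k-1)}$.*

*(a) In probability, $|\mathcal G_T|/N\to\rho$, and every profile of $\mathcal G_T$ converges to that of $\mathcal T(\mu\rho^3)$.*

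*(b) For every $\beta>0$ there is $\varepsilon>0$ such that whp any change to at most $\varepsilon N$ samples changes $\mathcal G_T$ by at most $\beta N$ blocks.*

*Proof.* Form a structure whose nodes are the first $TN$ samples and the admissible pairs. Join each sample to its $k$ pairs, and make every quad of samples a hyperedge. Give the $i$-th sample the time $i/N$.

*Local structure of the samples.* Grow a configuration from a root sample by two kinds of steps:

- add one sample through a pair of an existing sample;
- add three samples that form a quad with an existing sample.

A step is *generic* if the new samples use no old points except the two or three required ones.

A configuration built by generic steps has no unintended shared pairs, and any two of its samples share at most two points. It also has no unintended quad. To see this, take the last step that contributes a sample to a given quad. A sample from the first kind of step has only two old points and cannot complete a quad. A sample from the second kind has only one old point, so the quad contains all three samples of that step. Its fourth member contains the three required points, and so is the intended one.

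Condition on the values of the boundedly many samples in a configuration. The expected number of ways to add $j$ samples using $w$ new points is $O(n^{w-j(m-2)})$. The cases are as follows.

| Attachment | $j$ | $w$ | Expected number |
|---|---|---|---|
| generic, at a given pair | 1 | $m-2$ | $T+o(1)$ |
| generic quad, at a given sample | 3 | $3m-6$ | $\mu T^3+o(1)$ |
| one sample with at least three old points | 1 | $\le m-3$ | $O(1/n)$ |
| quad with two old samples | 2 | $\le2m-5$ | $O(1/n)$ |
| non-generic quad with one old sample | 3 | $\le3m-7$ | $O(1/n)$ |

Apply these estimates successively to a tuple of distinct attachments to a generic configuration. Tuples that remain generic contribute the product of the means, and all others contribute $o(1)$. By the method of factorial moments, the numbers of generic attachments converge jointly to independent Poisson variables. Non-generic attachments are absent whp.

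The probability that the ball around a uniform sample is a given finite tree is obtained by summing, over the generic copies of that tree, the probability of no further attachment at its inner nodes. Hence the ball converges to the tree in which every pair has $\mathrm{Poisson}(T)$ child samples and every sample has $\mathrm{Poisson}(\mu T^3)$ child quads. By exchangeability, the limiting times are independent and uniform on $[0,T]$. The same calculation with two independent roots gives two independent trees. So empirical frequencies converge in probability.

*Proof of (a).* The decision on a sample depends only on its *history*: the samples reachable from it by chains with decreasing times in which consecutive samples share a pair. The expected number of such chains with $j$ steps is at most
$$\binom{TN}{j}(k/N)^j\le(kT)^j/j!.$$
Decisions can therefore be approximated arbitrarily well from bounded balls, and we may compute in the limit tree.

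Let $q(t)$ be the probability that a pair is uncovered at time $t$ when the process runs on its descendants. It is covered exactly when some child sample arrives by time $t$ and finds its other $k-1$ pairs uncovered in their own subtrees. Thus
$$q(t)=\exp\Big(-\int_0^tq(s)^{k-1}ds\Big),\qquad\text{so}\qquad q(t)=(1+(k-1)t)^{-1/(k-1)}.$$
The root is accepted with probability $T^{-1}\int_0^Tq^k=\rho/T$. The samples connected to the root through quads have disjoint histories, so they are accepted independently with this probability. Thinning gives $\mathcal T(\mu\rho^3)$.

*Proof of (b).* Choose $j$ and $K$ so that whp all but $\beta N/4$ samples have no decreasing chain of $j$ steps and have a $4j$-ball with at most $K$ nodes. Let $S$ consist of the changed samples and the pairs in their new values, so $|S|\le(k+1)\varepsilon N$.

A non-exceptional sample at distance greater than $2j$ from $S$ keeps its value, history and decision. By (∗), at most $\beta N/4+K(k+1)\varepsilon N$ samples are affected. Each contributes at most two blocks to the symmetric difference, so a small $\varepsilon$ suffices. ∎

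**Theorem 10.** *For every fixed $\ell$, the total variation distance between the $\ell$-profiles of $\mathcal D$ and $\mathcal T(\mu)$ tends to zero in probability.*

*Proof.* Fix $\gamma>0$. Choose $K$ so that the $2\ell$-ball of $\mathcal T(\mu)$ has at most $K$ vertices with probability at least $1-\gamma$. Apply Lemma 6 with $\gamma/K$ to obtain $\delta\le\gamma/K$. Call a packing *typical* if its $2\ell$-profile is within $\gamma$ of that of $\mathcal T(\mu)$.

Take $T$ large, so that $\rho$ is close to one. By Lemma 9, with probability at least $1/2$ the first $TN$ samples have two properties:

- they yield a typical packing $\mathcal P$ with $|\mathcal P|\ge(1-\delta/3)N$;
- they satisfy Lemma 9(b) with $\beta=\delta/3$.

Apply McDiarmid's inequality to the Hamming distance from this set of sequences. With probability $1-e^{-\Omega(N)}$, the actual sequence is within distance $\varepsilon N$ of one of them. For the corresponding $\mathcal P$, we have $|\mathcal G_T\triangle\mathcal P|\le\delta N/3$. Since $\mathcal G_T\subseteq\mathcal G$ and $|\mathcal G|\le N$, it follows that $|\mathcal G\triangle\mathcal P|\le\delta N$. By Lemma 7, whp there is also a typical $\mathcal P$ with $|\mathcal D\triangle\mathcal P|\le\delta N$.

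Let $S\subseteq\mathcal P$ consist of $\mathcal P\setminus\mathcal D$ and the blocks that share a quad of $\mathcal D$ with a block of $\mathcal D\setminus\mathcal P$. Lemma 6 gives $|S|\le2\gamma N/K$. A block at distance greater than $\ell$ from $S$ in $\mathcal P$ has the same $\ell$-ball in both packings. By (∗), this covers all but $3\gamma N$ blocks of $\mathcal P$. The two $\ell$-profiles thus differ by $O(\gamma)$. ∎

### D. Doubling of Color Information

Theorem 10 controls only a constant number of rounds. To go further, we hide a linear number of blocks and describe them through the colors of a much smaller set of *hubs*. Each hub color is paid for once but helps to recover many hidden blocks.

**Theorem 11.** *There are $\alpha_*>0$ and $t_*=O(\log\log N)$, independent of the large family, such that whp at least $\alpha_*N$ blocks $v$ satisfy $|C_{t_*}(v)|\le\log N$.*

*Proof.* In this proof, distances, degrees and neighbors refer to $\Gamma$.

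*Step 1: hidden blocks and hubs.* Mark vertices independently with probability $1/10$. Let $\Gamma^\circ$ be the graph formed by the quads with no marked member.

In $\mathcal T(\mu)$, this thinning has mean offspring $3\mu(0.9)^3>1$. So, with some probability $2\alpha>0$, the root is marked and lies in a quad whose other three members are unmarked and belong to infinite components of $\Gamma^\circ$.

Put $L=\lceil44/\alpha\rceil$ and $\ell=2L$. Choose $\Delta\ge2$ so that, with probability at least $1-\alpha/2$, all vertices within distance $2\ell+1$ of the root have degree at most $\Delta$. Put $M=\Delta^{\ell+2}$ and $\alpha_*=\alpha/(4M)$. A further constant $t_0$, and the value of $t_*$, are fixed in Step 4.

By Theorem 10 and averaging over the marks, whp some marking of $\mathcal D$ has at least $\alpha N$ marked blocks $z$ with the following local properties:

1. The block $z$ forms a quad with unmarked blocks $a_1(z),a_2(z),a_3(z)$, each in a component of $\Gamma^\circ$ of size at least $L$.
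2. All blocks within distance $2\ell+1$ of $z$ have degree at most $\Delta$.
3. The $(t_0+\ell+1)$-ball of $z$ is a hypertree that reaches distance $t_0+\ell+1$.

Take a maximal family of disjoint connected $L$-sets in $\Gamma^\circ$ and choose one hub in each. There are at most $N/L$ hubs. Each $a_i(z)$ lies in a connected $L$-set, which meets the family. So it is joined to some hub $p_i(z)$ by a $\Gamma^\circ$-path of length at most $\ell$. We say that this hub *serves* $(z,i)$. By property 2, at most $M$ blocks lie within distance $\ell+1$ of it. In particular, it serves at most $M$ different blocks $z$.

Suppose that the conclusion of the theorem fails. Discard every $z$ that has a hub $p$ with $|C_{t_*}(p)|\le\log N$. This removes at most $\alpha N/4$ blocks. Then, while some hub serves between 1 and 11 remaining pairs $(z,i)$, discard the corresponding blocks $z$. This removes at most $11N/L\le\alpha N/4$ more.

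Let $Z$ be the set of remaining blocks $z$, and let $R$ be the set of hubs still in use. Then $|R|\ge\alpha N/(2M)$, and every hub in $R$ serves at least 12 pairs. Define
$$h_t(v)=\log\frac N{|C_t(v)|}\ge0,\qquad F_t=\sum_{p\in R}h_t(p)\le N\log N.$$

*Step 2: initial information.* Let $s_j(v)$ count the blocks at distance $j$ from $v$. If the $(j+1)$-ball of $v$ is a hypertree, then
$$\sum_{u\sim v}s_j(u)=\begin{cases}s_2(v)+3s_1(v),&j=1,\\ s_{j+1}(v)+2s_j(v)+(s_1(v)-3)s_{j-1}(v),&j\ge2.\end{cases}$$
By induction, two blocks with hypertree $t$-balls and equal $c_t$-colors have equal sequences $(s_1,\dots,s_t)$.

In $\mathcal T(\mu)$, conditionally on the first $j$ generations and on $s_j>0$, the variable $s_{j+1}/3$ is Poisson with mean at least one. All its atoms have mass at most $1/2$. Thus each positive sequence $(s_1,\dots,s_{t_0})$ has probability at most $2^{-t_0}$.

By property 3, every hub in $R$ has a hypertree $t_0$-ball and a positive sequence. Theorem 10 gives $|C_{t_0}(p)|\le(2^{-t_0}+o(1))N$, uniformly over $p\in R$. Therefore
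$$F_{t_0}\ge\frac{\alpha N}{2M}(t_0-1)\log2.\tag{2}$$

*Step 3: doubling.* Let $t\ge1$ and $t'=t+2\ell+1\le t_*$. We claim that
$$F_{t'}\ge2F_t-\Lambda N,\tag{3}$$
where $\Lambda$, like every implicit constant in this step, depends only on $m$, $\ell$ and $\Delta$.

The *signature* of $z\in Z$ is $\sigma(z)=(c_{t+\ell}(a_i(z)))_{i=1}^3$. Let $n_\sigma$ count the blocks of $Z$ with signature $\sigma$. Name the colors of each round by numbers in $\{1,\dots,N\}$. We describe $Z$ to a decoder holding $\mathcal D\setminus Z$ in five stages.

(a) Specify $R$. For each hub, give one entry for each pair $(z,i)$ that it serves, consisting of $i$ and the path to $a_i(z)$. These paths exist in the quad graph of $\mathcal D\setminus Z$, because all blocks of $Z$ are marked. Their lengths and degrees are bounded. The cost is $O(N)$.

(b) For each $c_{t'}$-color on $R$, give its name, the number of hubs that have it, and the list of $c_{t+\ell}$-colors within distance $\ell+1$ of such a hub. The $c_{t'}$-color determines this list, which has at most $M$ entries. Since $t'\le t_*$, each of these color classes has more than $\log N$ members, so there are at most $N/\log N$ of them. The cost is $O(N)$.

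(c) Assign the $c_{t'}$-colors to the hubs, with the multiplicities given in (b). Suppose each hub independently received the color of a uniform block. Then every assignment with these multiplicities would have probability $e^{-F_{t'}}$. So there are at most $e^{F_{t'}}$ of them, and the cost is at most $F_{t'}$.

(d) For each entry from (a), select $\sigma(z)$ from the list of its hub. This is possible because the three blocks $a_i(z)$ are mutually adjacent. The cost is $O(N)$.

(e) For each $\sigma$, the decoder now knows $n_\sigma$ and the at most $3n_\sigma$ blocks $a_i(z)$ with $\sigma(z)=\sigma$. Only $O(n_\sigma^{3/2}n^{m-3})$ candidates form a quad with three of these blocks. Choose the $n_\sigma$ hidden blocks among them, at cost at most
$$n_\sigma\big(\tfrac12\log n_\sigma+(m-3)\log n+O(1)\big).$$

It remains to bound $n_\sigma$. If $u\sim v$, $\deg v\le\Delta$ and $s\ge1$, then $|C_{s+1}(u)|\le\Delta|C_s(v)|$. This holds because every member of $C_{s+1}(u)$ has a neighbor in $C_s(v)$, and all members of $C_s(v)$ have the same degree. Likewise, every block with signature $\sigma(z)$ has a neighbor in $C_{t+\ell}(a_i(z))$. Following the path to the hub gives
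$$n_{\sigma(z)}\le\Delta\,|C_{t+\ell}(a_i(z))|\le\Delta^{\ell+1}|C_t(p_i(z))|\qquad(i=1,2,3).$$

Average the logarithms of these three bounds, and use $\frac12\log N+(m-3)\log n=\log D+O(1)$. Stage (e) then costs at most
$$|Z|\log D-\frac16\sum_{z\in Z}\sum_{i=1}^3h_t(p_i(z))+O(N)\le|Z|\log D-2F_t+O(N),$$
since each hub serves at least 12 pairs. The total cost is at most $|Z|\log D+F_{t'}-2F_t+O(N)$. The decoder does not depend on $t$, so Lemma 5 gives (3) for all relevant $t$ at once.

*Step 4: iteration.* By (2), we can choose $t_0$ so that $F_{t_0}\ge(\Lambda+1)N$. By (3), the quantity $F_t-\Lambda N$ then at least doubles every $2\ell+1$ rounds. For
$$t_*=t_0+(2\ell+1)(\lfloor\log_2\log N\rfloor+1),$$
we obtain $F_{t_*}>N\log N$, a contradiction. ∎

### E. Recovering Points from Block Adjacency

The refinement sees which blocks intersect, but not the points at which they do. Incidences can be recovered from same-rank adjacency by dividing out multiplicities, as in [5] for co-boundaries and [6] for boundaries. Those arguments use the color of the shared cell. That color is unavailable here, so we divide and round instead.

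Call a point set $U$ *$t$-visible* if $|B\cap U|$ is a function of $c_t(B)$.

**Lemma 12.** *The following hold in every design of sufficiently large order.*

*(a) If $C$ is a $c_t$-class with $m|C|\le\sqrt n$, then the union of its blocks is $(t+2)$-visible.*

*(b) If $U,U'$ are $t$-visible and have size at most $\sqrt n$, then $U\cap U'$ and $U\cup U'$ are $(t+1)$-visible.*

*Proof.* Let $W$ be a union of $c_s$-classes and let $V$ be a point set. Suppose that $W$ contains all blocks through each point of $V$, and at most $\sqrt n$ blocks through any other point. The number of $X$-neighbors of a block $B$ in $W$ is then
$$(r-1)|B\cap V|+\theta,\qquad0\le\theta\le m\sqrt n<r-1.$$
Dividing by $r-1$ and rounding down shows that $V$ is $(s+1)$-visible.

For (a), take $V=\bigcup C$ and let $W$ be the set of blocks meeting $V$. It consists of $C$ and its $X$-neighbors, so it is a union of $c_{t+1}$-classes. For (b), take $V=U\cap U'$ and let $W$ be the set of blocks meeting both $U$ and $U'$.

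In both cases the required bound holds because at most $|S|$ blocks through a point outside a set $S$ can meet $S$. The claim for $U\cup U'$ follows by inclusion–exclusion. ∎

**Theorem 13.** *For every $m\ge3$ there are $a,b>0$ such that the following holds for both types and all large admissible $n$. For all but an $e^{-aN}$ fraction of the designs in $\Omega_n$, the coloring $c_{\lceil b\log\log N\rceil}$ of the block graph is injective.*

*Proof.* We show that, in every large family, $c_{t_*+O(1)}$ is injective whp, with constants independent of the family. This fixes $b$. If no suitable $a$ existed, the failing designs would form a large family along a subsequence, which is a contradiction.

Below, "visible" and "singleton" refer to round $t_*+O(1)$. Call a point *located* if it lies in a visible set of size $(\log N)^{O(1)}$. Each rule is iterated only a bounded number of times.

*All points are located.* Let $Y$ be the union of the blocks given by Theorem 11. Its points are located by Lemma 12(a). Each point lies on $O(n)$ blocks, so $|Y|=\Omega(n)$. In the transversal type, the same bound holds within every group.

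Suppose that a block $B$ has two located points. By Lemma 12(b), they lie in one visible set $U$ of polylogarithmic size. Every block with the color of $B$ contains a pair of $U$, so the class of $B$ has size at most $|U|^2$. By Lemma 12(a), all points of $B$ are located.

Let $Y'$ be the set of points that lie on no block with two points of $Y$. If $|Y'|\ge r/2$, then $\Omega(ND)$ candidates contain two points of $Y$ and one of $Y'$, contradicting Lemma 8. So $|Y'|<r/2$, and all points outside $Y'$ are located. The $r$ blocks through any given point are otherwise disjoint. One of them therefore has its other $m-1\ge2$ points outside $Y'$. Hence every point $x$ lies in a visible set $U_x$ of polylogarithmic size.

*Almost all blocks are singletons.* By Lemma 12(b), each set $U_B=\bigcup_{x\in B}U_x$ is visible. Every block with the color of $B$ is therefore contained in $U_B$.

Suppose that $q$ blocks lie in non-singleton classes. Choose at least $q/3$ disjoint pairs of equally colored blocks, and let $Z$ consist of their second members. Given $\mathcal D\setminus Z$, specify:

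- all sets $U_x$, at cost $o(N)$;
- the first members of the pairs, at cost at most $N$;
- the partner of each first member $B$, as an $m$-subset of $U_B$, at cost $O(\log\log N)$ each.

Lemma 5 gives $|Z|(\log D-O(\log\log N))=O(N)$. Thus $q=o(N)$.

*All blocks are singletons.* If a point $x$ lies on two singleton blocks, then $\{x\}$ is visible by Lemma 12. At most $mq/(r-1)=o(n)$ points fail this condition. A block containing two individually visible points is a singleton. Every point lies on at least two blocks whose other points avoid the $o(n)$ exceptions. Hence every point is individually visible, and every block is a singleton. ∎

**Corollary 14.** *Fix an integer $m\ge3$. Consider the isomorphism classes of $N$-vertex SRGs with smallest eigenvalue $-m$ that are not complete multipartite. All but an $e^{-\Omega(N)}$ fraction of them are identified in $O(\log\log N)$ rounds.*

*Proof.* For large $N$, these are the block graphs of at most one order of each type.

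Consider a clique of blocks with no common point. Each point lies on at most $m$ of its members, since they meet a member avoiding that point in distinct points. The clique therefore has at most $m(m-1)+1$ members. For large $n$, the points of the design are thus exactly the $r$-cliques of $X$.

It follows that each isomorphism class arises from at least one and at most $(mn)!=e^{o(N)}$ designs of its type. The bound of Theorem 13 absorbs this factor. ∎

### F. Substructure and Topological Networks

**Corollary 15.** *Each of the following tests identifies the graphs identified in Corollary 14, in $O(\log\log N)$ rounds:*

1. *the test underlying GSN-e [3], with edge counts of 4-cliques or of induced 4-cycles;*
2. *simplicial WL [4], on cliques with at most four vertices;*
3. *cellular WL [5], on induced cycles of length at most $s$, for any $s\ge4$;*
4. *the lower- and upper-adjacency rule of [6], on induced cycles of length at most four;*
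5. *3-FWL.*

*With triangles in place of these patterns, tests 1–4 separate no two SRGs with equal parameters. For large $N$, the identified graphs have folklore WL dimension exactly three.*

*Proof.* We first check that, after $O(1)$ rounds, each test has edge colors that determine $\kappa$ on $X$.

1. This is immediate for cliques and follows from Lemma 4(b) for cycles.
2. Each triangle counts the tetrahedra containing it. The sum of these counts over the triangles at an edge is $2\kappa$.
3. Each ring learns its length from its boundary. An edge then counts its 4-rings, and Lemma 4(b) applies.
4. The upper-adjacency multiset of an edge has $2\lambda+3y$ entries, where $y$ is its number of 4-rings.
5. Each triple counts its common neighbors, and one more round gives $\kappa$.

Each test can then update a vertex from the multiset of pairs (neighbor color, edge color). Its vertex coloring refines $c_t$ after $O(t+1)$ rounds. Once that coloring is injective, a further update identifies $X$.

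In the triangle lifting of an SRG, each vertex lies in $d$ edges and each edge lies in $\lambda$ triangles. By induction, the color of a cell depends only on its rank and the parameters. Likewise, 2-FWL separates no two SRGs with equal parameters. By (1) and the proof of Corollary 14, there are many non-isomorphic block graphs with the parameters of $X$, so dimension two does not suffice. ∎

On graphs of a given size, the corresponding networks realize these tests when their layers are injective [1], [3]–[5]. The round bounds are therefore also bounds on sufficient network depth.

**Remark.** For Latin squares, the failure exponent in Theorem 13 has the right order. At least an $e^{-(1/4+o(1))N}$ fraction of Latin squares have no $2\times2$ subsquare [19], and hence no quad. On their block graphs $\kappa$ is constant, so the refinement never splits a class.

## V. Complexity Analysis

A block graph has $\Theta(N^{3/2})$ edges, and the endpoints of an edge have $O(\sqrt N)$ common neighbors. Direct counting computes all values of $\kappa$ in time $O(N^{5/2})$. If the design is given, Lemma 4(a) reduces this to $O(N^{3/2})$, since each edge has $O(1)$ crossing blocks.

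On a typical input, the whole refinement then sends $O(N^{3/2}\log\log N)$ messages and stores $N$ vertex states. A direct implementation of 3-FWL stores $N^3$ states and aggregates $N^4$ terms in each round.

## VI. Conclusion

For every fixed smallest eigenvalue $-m\le-3$, message passing with cliques or rings on four vertices identifies almost all nontrivial strongly regular graphs. The required depth is at most doubly logarithmic, the failure fraction is exponentially small, and triangles do not suffice.

The result is asymptotic and concerns expressive power. It gives no numerical bound for the small benchmark graphs and no guarantee about training. It remains open whether constant depth suffices, whether vertex counts can replace edge counts, and what happens when the smallest eigenvalue is unbounded.
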